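# GENERALIZATION ERROR OF THREE LAYERED TANH NETWORKS FOR A RANDOM TRUE NETWORK OF WIDTH PROPORTIONAL TO $(\log n)^N$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the leading term of the Bayesian generalization error of a three layered tanh network without biases, when the true network is random and its number $r$ of hidden units grows in proportion to $(\log n)^N$. Here $n$ is the sample size, and the numbers $N$ and $M$ of input and output units are arbitrary but fixed. We assume Gaussian noise, an input density bounded above and below on a symmetric convex body, and independent true units with a bounded, compactly supported density of bounded variation. Averaged over the true network, the least error of any learning algorithm is asymptotic to $\gamma(M+N)r/(2n)$. The factor $\gamma\in(0,1]$ is given by an obstacle problem for the complex Monge–Ampère operator. The classical value $\gamma=1$ holds up to a critical width and fails beyond it. The same problem gives the limiting spectrum of the Fisher matrix. A redundant network with $o((\log n)^{N+1})$ hidden units and a suitably positive prior attains the least error, except at sample sizes of vanishing logarithmic density.

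**KEY WORDS**

Generalization error, layered neural network, Bayesian estimation, Fisher matrix, Monge–Ampère operator, obstacle problem.

## 1 Introduction

A layered neural network is a non-regular learning model. Its Fisher matrix degenerates wherever a hidden unit vanishes or two hidden units coincide, and these singularities can make the error smaller than the number of parameters suggests. Aoyagi and Watanabe [1] distinguish two problems. The direct problem asks for the error when the truth is given. The inverse problem asks for the model and the algorithm with the least error when the truth is unknown.

We study the network with $N$ input units, $H$ hidden units and $M$ output units,
$$f(x,w)=\sum_{i=1}^H a_i\tanh(b_i\cdot x),\qquad p(y|x,w)=(2\pi)^{-M/2}e^{-|y-f(x,w)|^2/2},$$
where $a_i\in\mathbb R^M$ and $b_i\in\mathbb R^N$. The $n$ training samples are drawn independently from $q(x)p(y|x,w^*)$, where the true network $w^*$ has $r$ hidden units. A learning algorithm turns them into a density $\hat p(y|x)$. Its generalization error is
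$$\mathbb E\int p(y|x,w^*)\log\frac{p(y|x,w^*)}{\hat p(y|x)}\,q(x)\,dx\,dy. \tag{1}$$
In Bayesian estimation, $\hat p$ is the posterior average of $p(y|x,w)$. For a fixed network the Bayesian error is $\lambda/n+o(1/n)$, where $-\lambda$ is the maximum pole of the zeta function of the Kullback function [2, 3].

In [1], such poles were calculated for two hidden units, and arbitrary widths of the learner and of the true network were proposed as the next goal. Further exact values and upper bounds are given in [4, 5, 6]. All these results fix the network and then let $n\to\infty$. In that order of limits, a generic true network is a regular point of the model of its own width [7], so $\lambda=(M+N)r/2$ for $H=r$. However, the Fisher matrix of a wide generic network is exponentially close to singular. To see the effect of this, one must let $r$ and $n$ grow together. Joint limits with growing input dimension are studied by the methods of statistical physics, for example in [8].

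In this paper, we fix any $M,N$ and let $r$ be proportional to $(\log n)^N$. The input density is bounded above and below on a symmetric convex body. The true units are independent, with a bounded, compactly supported density of bounded variation, and (1) is averaged over them. In this setting we answer both problems to leading order.

- We obtain the exact error of Bayesian estimation with the true prior, which is the least error of all algorithms. This gives the exact width at which the law $(M+N)r/(2n)$ breaks down.
- We show that a redundant network of width $o((\log n)^{N+1})$, with a suitably positive prior, attains this error at most sample sizes. It need not know $r$ or the law of the true units.

The main step shows that, on the exponential scale, the $M+N$ derivatives of a random unit act on the Fisher determinant like $M+N$ independent point evaluations. This is a quantitative analogue of interpolation at generic double points [9]. The other tools have the following origins. In one variable, our obstacle problem is a constrained equilibrium problem of the kind introduced in [10, 11]. The relation between determinants and Monge–Ampère energy follows Berman and Boucksom [12]; its unweighted case is Kolmogorov's problem on widths, solved by Zakharyuta and Nivoche (see [13]). Our lower bound is a variant of the van Trees inequality [14]. Lemma 6 is a several-variable form of the displacement structure in [15].

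## 2 The complex Monge–Ampère operator

We write psh for plurisubharmonic, and put $\mathrm{MA}(u)=(dd^cu/2\pi)^N$ with $dd^c=2i\partial\bar\partial$. For $N=1$ this is $\Delta u/2\pi$. We use the basic theory in [16, 17] freely. In particular, $\mathrm{MA}$ is weakly continuous under locally uniform convergence. Lebesgue measure on $\mathbb R^N$ is a multiple of $\mathrm{MA}(\sum_j|\mathrm{Im}\,z_j|)$, so it vanishes on pluripolar sets.

Suppose that locally uniformly bounded psh functions $u_j$ converge to a psh function $u$ in $L^1_{loc}$. Then:

**(H1)** If $u<v$ on a compact set and $v$ is continuous, then $u_j<v$ there for large $j$.

**(H2)** $\int u_jd\mu\to\int u\,d\mu$ for every finite compactly supported measure $\mu$ vanishing on pluripolar sets [18].

A domain is hyperconvex if it has a continuous negative psh exhaustion. Put $e(u)=\int(-u)\mathrm{MA}(u)$. Cegrell's finite energy class, denoted here by $\mathcal E$, consists of the decreasing limits, with $e$ bounded, of bounded psh functions with boundary value zero and finite Monge–Ampère mass.

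**Theorem A** [18, 19]. *On a bounded hyperconvex domain, $\mathcal E$ is a convex cone which contains every nonpositive psh majorant of its elements. The function $e$ is convex and nonincreasing, and its sublevel sets are compact in $L^1_{loc}$. Let $0\le\mu\le\mathrm{MA}(v)$ for a bounded $v\in\mathcal E$. Then $\mathcal E\subset L^1(\mu)$, and $\mathrm{MA}(u)=\mu$ has a unique solution in $\mathcal E$. It satisfies $u\ge v$ and is the unique minimizer of $e(u)/(N+1)+\int u\,d\mu$.*

**Theorem B** (Engliš [20]; see [13, Theorem 2.3]). *Let $\varphi$ be smooth and strictly psh on a bounded pseudoconvex domain. Let $B_t$ be the Bergman kernel for the norm $\|g\|_{t\varphi}^2=\int|g|^2e^{-2t\varphi}$. Then $t^{-N}B_t(z,z)e^{-2t\varphi(z)}$ converges pointwise to the density of $\mathrm{MA}(\varphi)/N!$.*

The sub-mean inequality on balls of radius $t^{-1/2}$ bounds these functions locally in terms of the $C^2$ norm of $\varphi$.

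**Theorem C** (Martineau and Aizenberg; see [21]). *Let $\mathcal X\ni0$ be compact and convex in $\mathbb C^N$, and let $\mathcal X^*=\{\zeta:\zeta\cdot x\ne1\text{ for all }x\in\mathcal X\}$. Then $T\mapsto T_x((1-\zeta\cdot x)^{-1})$ is a topological isomorphism from the analytic functionals on $\mathcal X$ onto the holomorphic functions on $\mathcal X^*$.*

**Theorem D** (Hörmander [17]). *Let $\varphi$ be psh on a pseudoconvex domain. For a $\bar\partial$-closed $(0,1)$-form $\omega$, the minimal solution of $\bar\partial v=\omega$ has norm at most that of $\omega$ in $L^2(e^{-2\varphi-|z|^2})$. Also, $\varphi$ is an $L^1_{loc}$ limit of functions $l^{-1}\log|g|$, with $l\in\mathbb N$ and $g$ holomorphic.*

## 3 Main Results

Fix $M,N\ge1$ and put $t=\frac12\log n$. We assume the following throughout.

**(A1)** The density $q$ is supported on a convex body $\mathcal X=-\mathcal X\subset\mathbb R^N$, and is bounded above and below by positive constants there.

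**(A2)** The true units $(a_i,b_i)$, $i\le r$, are independent with a fixed law $\nu$. Its density on $\mathbb R^{M+N}$ is bounded, compactly supported and of bounded variation. The expectation in (1) includes the true units.

**(A3)** $r/t^N\to\alpha\in(0,\infty)$ as $n\to\infty$.

Define
$$\Omega=\{z\in\mathbb C^N: z\cdot x\ne i\pi/2\text{ for all }x\in\mathcal X\},\qquad \chi(z)=\max_{x\in\mathcal X}\Big|\tanh\Big(\frac12\operatorname{arsinh}\frac{2z\cdot x}{\pi}\Big)\Big|.$$
The domain $\Omega$ is symmetric, star-shaped and contains $\mathbb R^N$. The function $\chi-1$ is a continuous negative psh exhaustion. The functions inside the maximum, for $N$ independent vectors $x$, embed $\Omega$ in a polydisc. So Theorem A applies to $\Omega$.

Let $\bar\nu$ be the law of $\pm b_1$ with a random sign, and put
$$\sigma=\frac{2\,N!\,(M+N)\,\alpha}{M}\,\bar\nu .$$
The obstacle problem is to find $u\in\mathcal E$ on $\Omega$ with
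$$u\ge-1,\qquad \mathrm{MA}(u)\le\sigma,\qquad \mathrm{MA}(u)=\sigma\ \text{ on }\{u>-1\}. \tag{2}$$
By Lemma 1 below it has a unique solution. Define
$$\gamma(\alpha)=\frac1{\sigma(\Omega)}\int_\Omega\mathrm{MA}(u).$$

Let $G(n)$ be the error of Bayesian estimation with $r$ hidden units and prior $\nu^{\otimes r}$. The Bayesian predictive density minimizes the average of (1), so $G(n)$ is the least error of all learning algorithms.

**Main Theorem 1** *Assume (A1)–(A3).*

*(a) We have*
$$G(n)=\big(\gamma(\alpha)+o(1)\big)\frac{(M+N)r}{2n}.$$

*(b) The function $\gamma$ is positive, continuous and nonincreasing. Let $U\in\mathcal E$ be the bounded solution of $\mathrm{MA}(U)=\bar\nu$, and put*
$$\alpha_c=\frac{M}{2\,N!\,(M+N)\,\|U\|_\infty^N}.$$

*(i) If $\alpha\le\alpha_c$ then $\gamma(\alpha)=1$.*

*(ii) If $\alpha>\alpha_c$ then $\gamma(\alpha)<1$. Moreover, $\alpha\gamma(\alpha)$ is bounded.*

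**Main Theorem 2** *Assume (A1) and (A2), and let $c>0$. As $r\to\infty$, the proportion of the $(M+N)r$ eigenvalues of the Fisher matrix at $w^*$ which exceed $\exp(-2c\,r^{1/N})$ converges in probability to $\gamma(c^{-N})$.*

For the inverse problem, let $G_H(j)$ be the error at sample size $j$ of Bayesian estimation with $H$ hidden units and prior $\psi^{\otimes H}$. In the next theorem, $r$ and $H$ depend on $n$ and stay fixed while $j$ varies.

**Main Theorem 3** *Assume (A1)–(A3) and $r\le H=o(t^{N+1})$. Let $\psi$ be a fixed density which is bounded below by a positive constant on the support of $\nu$ and near the origin.*

*(a) $G_H(j)/G(j)\to1$ uniformly for $1\le j<n$ outside a set on which $\sum 1/j=o(\log n)$.*

*(b) The stochastic complexity satisfies*
$$\sum_{j<n}G_H(j)=(1+o(1))\,\frac{(M+N)r}{2}\,\log n\int_0^1\gamma(\alpha/c^N)\,dc .$$

**Example 1**

Let $N=1$ and $\mathcal X=[-1,1]$. In the coordinate $b=\frac\pi2\sinh\zeta$, the domain $\Omega$ is the strip $|\mathrm{Im}\,\zeta|<\pi/2$. Its Green function on the real line is $\log\coth(|\zeta-\zeta'|/2)$. If $\zeta$ is uniform on $[-L,L]$, then
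$$\alpha_c=\frac{ML}{2(M+1)\int_0^L\log\coth(\zeta/2)\,d\zeta}.$$
The integral tends to $\pi^2/4$ as $L\to\infty$.

**Example 2**

Let $\mathcal X$ be the unit ball. Then $\Omega=\{z:\mathrm{dist}(\mathrm{Im}\,z,\ \mathbb R\,\mathrm{Re}\,z)<\pi/2\}$. For $n=\lfloor\exp(2c\,r^{1/N})\rfloor$, the classical law holds as $r\to\infty$ if and only if $c\ge\alpha_c^{-1/N}$. For smaller $c$, the error is smaller by a constant factor.

## 4 Proof of Main Theorems

The letter $C$ denotes constants independent of $n$. We write $w$ for the true network, $\|\cdot\|$ for Hilbert and operator norms, and $Q[g]=\langle Qg,g\rangle$.

### 4.1 The obstacle problem

For $c>0$ put
$$\Lambda(c)=\inf_{u\in\mathcal E}\Big\{\frac{e(u)}{N+1}+\int(c+u)_+\,d\sigma\Big\}.$$

**Lemma 1** *Problem (2), with $-c$ in place of $-1$, has a unique solution $u_c$. It is even and attains $\Lambda(c)$. The function $\Lambda$ is convex and $C^1$, and $\Lambda'(c)=\int\mathrm{MA}(u_c)=\sigma(\Omega)\gamma(\alpha/c^N)>0$.*

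*Proof.* Glue a multiple of $\sum|\mathrm{Im}\,z_j|$, minus a constant, to a large multiple of the relative extremal function of a ball. This gives a bounded $v\in\mathcal E$ with $\sigma\le\mathrm{MA}(v)$. So Theorem A applies to all $0\le\mu\le\sigma$, and $U$ is bounded.

Put $\mathcal L(u,\mu)=e(u)/(N+1)+\int(c+u)d\mu$. It is convex in $u$, and affine and continuous on the weak-* compact set of densities $0\le d\mu/d\sigma\le1$. By the minimax theorem,
$$\Lambda(c)=\inf_u\max_\mu\mathcal L=\max_\mu\inf_u\mathcal L .$$
A minimizing sequence may be replaced by its maximum with $-c$. By Theorem A and (H2), a minimizer $u\ge-c$ exists. With a maximizing $\mu$ it forms a saddle point. Minimality in $u$ says $\mathrm{MA}(u)=\mu$, and maximality in $\mu$ says $\mu=\sigma$ on $\{u>-c\}$.

Conversely, each solution gives a saddle point. Saddle points form a product set, so Theorem A gives uniqueness, and hence evenness. Also $\mu\neq0$, since $u=0$ is not a solution.

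Keeping $\mu$ fixed gives $\Lambda(c')\ge\Lambda(c)+(c'-c)\mu(\Omega)$. Testing with $(c'/c)u$ gives a smooth upper bound for $\Lambda(c')$ which is exact at $c'=c$. So $\Lambda$ is convex and differentiable, hence $C^1$, with $\Lambda'(c)=\mu(\Omega)$. Finally, $u_c/c$ solves (2) for the measure $\sigma/c^N$. ∎

Main Theorem 1 (b) follows. Indeed, $\gamma=1$ holds exactly when $\sigma(\Omega)^{1/N}U\ge-1$. The Chern–Levine–Nirenberg inequality bounds $\int\mathrm{MA}(u_1)$ independently of $\alpha$.

### 4.2 A polynomial model

Fix a closed cube $B=-B\subset\mathbb R^N$ containing the support of $\bar\nu$. By Bernstein's theorem, there is an odd real polynomial $\mathrm{th}$ of degree $k=O(t)$ which is within $n^{-10}$ of $\tanh$ on a fixed complex neighborhood of $\{b\cdot x:b\in B,\ x\in\mathcal X\}$.

Let $P\subset L^2(q)$ be the space of odd polynomials of degree at most $k$, and let $d=\dim P^M=O(t^N)$. By Markov's inequality and (A1), the derivatives of any fixed order of $g\in P$ are bounded on $\mathcal X$ by $t^C\|g\|$. Put
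$$\phi_b(x)=\mathrm{th}(b\cdot x),\qquad f_w=\sum_{i\le r}a_i\phi_{b_i}\in P^M,\qquad \hat g(b)=\langle g,\phi_b\rangle .$$
Operations on $P$ act on $P^M$ componentwise.

We use the expansion
$$\tanh y=\sum_{m\text{ odd}}c_my^m,\qquad c_m=\frac{4i}{\pi}\Big(\frac{2}{i\pi}\Big)^m\ell(m+1),\qquad \ell(m)=\sum_{j\text{ odd}}j^{-m}. \tag{3}$$
Here $1/\ell(m)=\sum_{j\text{ odd}}\mathrm{mob}(j)j^{-m}$, where $\mathrm{mob}$ is the Möbius function.

**Lemma 2** *Let $h(b)$ be an even polynomial of degree at most 4 with bounded coefficients. There is an operator $L_h$ on $P$ with $\|L_h\|\le t^C$ and $\widehat{L_hg}=h\hat g+O(n^{-9}\|g\|)$ in $C^1(B)$.*

*Proof.* Consider signed measures $\omega$ on $(0,1]$ with $\int v\,d|\omega|(v)<\infty$. Their moment sequences for $m\ge1$ are closed under products, and include $\ell(m+1)$, $1/\ell(m+3)$ and $1/((m+1)(m+2))$. By (3), some such $\omega$ has odd moments $c_m/((m+1)(m+2)c_{m+2})$. Then $\int\tanh''(vy)\,d\omega(v)=\tanh y$ near $0$, and on $\mathbb R$ by analyticity.

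The operator $g\mapsto\int(\partial_j\partial_lg)(vx)\,d\omega(v)$ on $P$ has norm at most $t^C$, because the integrand is odd. It sends $\phi_b$ to $b_jb_l\phi_b+O(n^{-10})$, also after one derivative in $b$. Take adjoints, products and sums. ∎

For a continuous family $(v_b)$ of vectors indexed by a compact set, consider
$$\log\sup_{m\ge0}\ \sup_{b_1,\dots,b_m}\|v_{b_1}\wedge\dots\wedge v_{b_m}\|. \tag{4}$$
We call a maximizer an *extremal system*. Adding, replacing or deleting a point gives (E1) and (E2) below. The Cauchy–Binet formula gives (E3).

**(E1)** Each $v_b$ has distance at most 1 from the span of the $v_{b_j}$. The coefficients of its projection have modulus at most 1.

**(E2)** Each $v_{b_j}$ has distance at least 1 from the span of the others.

**(E3)** $\frac12\log\det(1+\sum_jv_{b_j}v_{b_j}^*)$ differs from (4) by at most $m$.

For a continuous function $\tau$ on $B$, let $\Gamma(\tau)$ be (4) for $v_b=e^{\tau(b)}\phi_b$.

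### 4.3 The Fisher determinant

Let $J=(J_1,\dots,J_r)$ be the derivative of $w\mapsto f_w$, so that
$$J_i^Tg=\big(\hat g(b_i),\ \nabla(a_i\cdot\hat g)(b_i)\big)\in\mathbb R^{M+N}.$$
For $0\le s\le2t$ put $Z=e^sJ$, $Q=1+ZZ^T$ and $\Psi(s)=\frac12\log\det Q$.

Consider the observation $Y=e^sf_w+\xi$, with an independent standard Gaussian $\xi\in P^M$. Let $I$ be the mutual information of $w$ and $Y$. Let $w'$ be a sample from the posterior given $Y$, and $Z'$ the corresponding matrix. Put $\Psi_2=\frac12\log\det(Q+Z'Z'^T)$.

Let $\mathcal B$ be the set of functions $\beta:B\to[0,3t]$ such that $e^{2M\beta}$ is an even polynomial of degree at most $2Mk$. Put
$$\Phi=\inf_{\beta\in\mathcal B}\Big\{M\Gamma(s-\beta)+(M+N)r\int\beta\,d\bar\nu\Big\}.$$

**Lemma 3** *Uniformly for $0\le s\le2t$, the numbers $\mathbb E\Psi$, $\mathbb E\Psi_2$, $I$ and $\Phi$ differ by $O(t^N\log t)$.*

*Proof.* Clearly $\Psi\le\Psi_2$. We prove the other three inequalities of a cycle, each up to the stated error.

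**(I) $\mathbb E\Psi_2\le I$.** Put $F(w,w')=e^s(f_w-f_{w'})$. Since $Y$ itself estimates $e^sf_w$ with mean square error $d$, we have $\mathbb E\|F\|^2\le2d$.

By Cauchy–Binet, $e^{\Psi_2}$ is at most the sum of the absolute values of the $e^{O(t^N)}$ minors of the derivative of $F$. Multiply a minor of size $m$ by $e^{-\|F\|^2}$, and integrate its absolute value over its own $m$ variables. By the area formula and Bézout's theorem, the result is at most $(\sqrt\pi(k+1))^m$. So under the product law of $(w,w')$, the expectation of $e^{\Psi_2-\|F\|^2}$ is $e^{O(t^N\log t)}$. The Gibbs variational inequality now gives
$$\mathbb E[\Psi_2-\|F\|^2]\le I(w;w')+O(t^N\log t),$$
and $I(w;w')\le I$.

**(II) $I\le\Phi$.** Let $\beta\ge0$ be any even continuous function on $B$. Divide $B$ into equal small cubes of side comparable to $t^{-N-3}$. Let $\beta^*$ be the maximum of $\beta$ on each small cube.

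For each unit, record the small cube containing $b_i$. Then round $(a_i,b_i)$ to a grid of mesh $e^{-\beta^*(b_i)}$, keeping $b_i$ in that cube. The record has entropy at most $(M+N)r\int\beta^*d\bar\nu+O(r\log t)$. Let $\Delta\in P^M$ be the resulting change in $f_w$.

Take an extremal system $(b^j)$ for $\Gamma(s-\beta)$, and put
$$Q_0[g]=\|g\|^2+\sum_je^{2s-2\beta(b^j)}|\hat g(b^j)|^2 .$$
If $Q_0[g]\le1$, then $|\hat g|\le t^Ce^{\beta-s}$ on $B$ by (E1). Markov's inequality on each small cube gives $|\nabla\hat g|\le t^Ce^{\beta^*-s}$. Hence $e^{2s}\Delta\Delta^T\le t^CQ_0$. The Gaussian entropy bound shows that the information in $Y$, given the record, is at most $\frac12\log\det(t^CQ_0)$. By (E3),
$$I\le M\Gamma(s-\beta)+(M+N)r\int\beta^*d\bar\nu+O(t^N\log t). \tag{5}$$

Now let $\beta\in\mathcal B$. For a polynomial $p$ of degree $O(t)$, the inequality $|\partial_jp|>t^{N+3}|p|$ can hold only within $O(t^{-N-2})$ of a complex root on the corresponding line. So it holds on a subset of $B$ of volume $O(t^{-N-1})$. Apply this to all $O(t^N)$ derivatives of $e^{2M\beta}$. By Taylor's formula, $\beta^*\le\beta+C$ outside a set of volume $O(1/t)$. Thus $\int(\beta^*-\beta)d\bar\nu=O(1)$, and (II) follows.

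**(III) $\Phi\le\mathbb E\Psi$.** For any $Q_0\ge1$, let $\Sigma_{Q_0}(b)$ be the covariance matrix of $\hat g(b)$ for $g\sim N(0,Q_0^{-1})$. Equivalently,
$$v^T\Sigma_{Q_0}(b)v=\max\{(v\cdot\hat g(b))^2:Q_0[g]\le1\}.$$
Put $\beta_{Q_0}=\frac1{2M}\log\det(1+e^{2s}\Sigma_{Q_0})$, which lies in $\mathcal B$.

Let $E$ evaluate $\hat g$ at points $b^1,\dots,b^m$. Eigenvalue interlacing and Fischer's inequality give
$$\det EE^T\le\det Q_0\,\det(EQ_0^{-1}E^T)\le\det Q_0\prod_j\det\Sigma_{Q_0}(b^j).$$
The left side is $\|\phi_{b^1}\wedge\dots\wedge\phi_{b^m}\|^{2M}$. Hence
$$M\Gamma(s-\beta_{Q_0})\le\tfrac12\log\det Q_0. \tag{6}$$

We choose $Q_0$ by leaving out one unit at a time. Put
$$Q_i=Q-Z_iZ_i^T,\qquad T_i=(1+Z_i^TQ_i^{-1}Z_i)^{-1},\qquad Q_0=1+\sum_{i=1}^rZ_iT_iZ_i^T .$$
The $T_i$ are the diagonal blocks of $W^{-1}$, where $W=1+Z^TZ$. With $T=\mathrm{diag}(T_i)$ we therefore have $W^{-1}\le rT$, and so $T^{-1}+Z^TZ\le(r+1)W$. Taking determinants,
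$$\tfrac12\log\det Q_0+\sum_{i=1}^r\tfrac12\log\frac{\det Q}{\det Q_i}\le\Psi+O(r\log t). \tag{7}$$

We next show
$$\mathbb E\,\tfrac12\log\frac{\det Q}{\det Q_i}\ge(M+N)\,\mathbb E\int\beta_{Q_i}d\bar\nu-C\log t. \tag{8}$$
First add the form $e^{2s}|\hat g(b_i)|^2$ to $Q_i$, and call the result $\tilde Q$. This increases $\frac12\log\det$ by exactly $M\beta_{Q_i}(b_i)$.

Let $\lambda^2$ be the largest eigenvalue of $\Sigma_{Q_i}(b_i)$, with unit eigenvector $v$. Choose $g$ with $Q_i[g]\le1$ and $\hat g(b_i)=\lambda v$. For a unit vector $\theta\in\mathbb R^N$, put
$$h(b)=(b\cdot b_i)(b\cdot\theta)-|b_i|^2(b_i\cdot\theta).$$
Then $h(b_i)=0$ and $\theta\cdot\nabla h(b_i)\ge|b_i|^2$. By Lemma 2 and the Leibniz rule,
$$\tilde Q[L_hg]\le t^C,\qquad |\theta\cdot\nabla(a_i\cdot\widehat{L_hg})(b_i)|\ge|b_i|^2|a_i\cdot v|\lambda-Cn^{-9}.$$
This holds for every $\theta$. So adding the $N$ derivative functionals to $\tilde Q$ multiplies its determinant by at least
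$$\big(t^{-C}|b_i|^4|a_i\cdot v|^2(1+e^{2s}\lambda^2)\big)^N .$$
We have $1+e^{2s}\lambda^2\ge e^{2\beta_{Q_i}(b_i)}$. The unit $(a_i,b_i)$ is independent of $Q_i$ and has a bounded density, and $v$ depends only on $Q_i$ and $b_i$. So $\mathbb E\log(|b_i|^2|a_i\cdot v|)\ge-C$, which proves (8).

Finally we show
$$\int\beta_{Q_0}d\bar\nu\le\int\beta_Q\,d\bar\nu+C\log t. \tag{9}$$
Let $Q_0[g]\le1$. Since $Q^{-1}Z_i=Q_i^{-1}Z_iT_i$, we have
$$g=Q^{-1}g+\sum_ig_i,\qquad g_i=Q_i^{-1}Z_iT_iZ_i^Tg .$$
Here $Q[Q^{-1}g]\le1$ and $Q_i[g_i]\le T_i[Z_i^Tg]\le1$. The polynomial $h_i(b)=(|b|^2-|b_i|^2)^2$ vanishes to second order at $b_i$, so Lemma 2 gives $Q[L_{h_i}g_i]\le t^C$. It follows that
$$1+e^{2s}\Sigma_{Q_0}\le t^C\big(1+\max_ih_i^{-2}\big)(1+e^{2s}\Sigma_Q)\quad\text{on }B.$$
Since $\int h_i^{-1/8}d\bar\nu\le C$, Jensen's inequality gives (9).

Now (III) follows from (6)–(9) and $\beta_Q\le\beta_{Q_i}$. ∎

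### 4.4 Determinants and energy

Let $D=\{\chi<\rho\}$, with $\rho<1$ so large that $B\subset D$. It is a bounded hyperconvex domain. Let $\mathcal A$ be the space of odd holomorphic functions in $L^2(D)$, with reproducing kernels $\kappa_z$. In this subsection we complexify $P$.

**Lemma 4** *Let $0<\eta<1$, and let $\rho$ be close enough to 1. There are linear maps $S_1:\mathcal A\to P$ and $S_2:P\to\mathcal A$, with $\|S_1\|\le C$ and $\|S_2\|\le Ce^{\eta t}$, such that on $B$*
$$\phi_b=S_1\kappa_b+O(n^{-9}),\qquad \kappa_b=S_2\phi_b+O(n^{-9}).$$

*Proof.* Let $S_1$ be the adjoint of $g\mapsto\int g(x)\tanh(z\cdot x)q(x)dx$. We construct the adjoint of $S_2$.

Let $g\in\mathcal A$ with $\|g\|=1$. Take an even cutoff $\vartheta\in C_c^\infty(D)$ equal to 1 on $\{\chi\le2\rho-1\}$. Let $v$ be the minimal solution of $\bar\partial v=g\bar\partial\vartheta$ on $\Omega$, for the weight $\varphi=At(\chi-1)$ in Theorem D. Then $g_1=\vartheta g-v$ is odd and holomorphic on $\Omega$. Its norm in $L^2(e^{-|z|^2})$ is at most $Ce^{2At(1-\rho)}$.

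If $\chi\le\rho_0$ near $B$, then $|g_1-g|\le Ce^{-At(2\rho-1-\rho_0)}$ on $B$. Choose first $A$ large and then $\rho$ close to 1. The norm becomes at most $Ce^{\eta t/2}$, and the error at most $Cn^{-10}$.

The series $\frac{\pi}{4i}\sum_{j\text{ odd}}\mathrm{mob}(j)j^{-1}g_1(z/j)$ converges locally uniformly on the star-shaped domain $\Omega=\frac{i\pi}2\mathcal X^*$. Apply Theorem C to it, and compare Taylor coefficients with (3). We obtain an analytic functional $T$ with $T_x(\tanh(z\cdot x))=g_1(z)$ on $\Omega$. By continuity of the inverse map, for each neighborhood $O$ of $\mathcal X$,
$$|T(F)|\le C_Oe^{\eta t/2}\sup_O|F| .$$
For small $O$, the Bernstein–Walsh inequality gives $\sup_O|F|\le Ce^{\eta t/2}\|F\|$ on $P$. Also $T(\phi_b)=g(b)+O(n^{-9})$ on $B$. All steps are linear in $g$. So $g\mapsto T|_P$ defines the required adjoint. ∎

Let $K=-K\subset D$ be compact, and let $v$ be even and continuous on $K$. Its *envelope* is
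$$u=\sup\{u'\text{ psh on }D:\ u'\le0,\ u'\le v\text{ on }K\}.$$
We only use cases where $u$ is continuous. This includes $K=B$, since a real cube is locally L-regular [16]. The envelope is maximal off $K$. For large $A$ we have $A(\chi-\rho)\le u$, so $u$ extends by $A(\chi-\rho)$ to a continuous psh function on $\Omega$.

For $g\in\mathcal A$, we have locally uniformly in $D$
$$\|g\|\le1,\quad |g|\le t^Ce^{tv}\text{ on }K\quad\Longrightarrow\quad |g|\le e^{t(u+o(1))}. \tag{10}$$
Indeed, take $\max(t^{-1}\log|g|-\varepsilon,\,A(\chi-\rho))$ on $\{A(\chi-\rho)\le-\varepsilon/2\}$, and extend it by $A(\chi-\rho)$. For large $t$ this function competes in the supremum.

**Lemma 5** *(a) Let $\Gamma_K$ be (4) for the family $e^{-tv(z)}\kappa_z$, $z\in K$. If the envelope $u$ is continuous, then $t^{-N-1}\Gamma_K\to e(u)/(2(N+1)!)$.*

*(b) Let $v\ge-2$ be even and continuous on $B$, and let $u_v\in\mathcal E$ be its envelope in $\Omega$. Then $t^{-N-1}\Gamma(-tv)\to e(u_v)/(2(N+1)!)$.*

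*Proof.* (a) Taylor expansion on finitely many small balls shows that the family lies within $e^{-t}$ of a space of dimension $O(t^N)$. Its vectors have norm at most $e^{Ct}$. So extremal systems exist and have $m=O(t^N)$ points. For such a system put
$$Q_0[g]=\|g\|^2+\sum_je^{-2tv(z_j)}|g(z_j)|^2 .$$

Mollify $u$ and add a small multiple of $|z|^2$. This gives an even, smooth, strictly psh function $\varphi_1$ within $\varepsilon$ of $u$ on a fixed neighborhood of $\bar D$. Let $\varphi_0$ be a regularized maximum of $\varphi_1$ and $\varepsilon'|z|^2-3\varepsilon$, with $\varepsilon'$ small. Then $|\varphi_0|\le4\varepsilon$ on $D$, and $\varphi_0-\varphi_1\ge0$ has compact support $K'\subset D$. Put $\varphi_y=(1-y)\varphi_0+y\varphi_1$.

For these weights, the Bergman kernel of odd functions has diagonal $\frac12(B_t(z,z)-B_t(-z,z))$. The second term is negligible for $z\ne0$. To see this, apply Theorem B on $D$ and on a small ball around $z$. The two limits agree, so the normalized kernel at $z$ has mass $o(1)$ outside that ball. Theorem B on a ball around $-z$ then bounds its value at $-z$.

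Let $e^{2l_1}\ge e^{2l_2}\ge\dots\ge1$ be the eigenvalues of $\|\cdot\|_{t\varphi_1}^2$ relative to $\|\cdot\|_{t\varphi_0}^2$ on $\mathcal A$. The two forms differ by a trace class operator. Differentiating the Fredholm determinant in $y$ and using Theorem B,
$$t^{-N-1}\sum_jl_j\to\frac1{2\,N!}\int_0^1\!\int(\varphi_0-\varphi_1)\,\mathrm{MA}(\varphi_y)\,dy .$$
As $\varepsilon\to0$, the weights converge uniformly near $\bar D$, and $\varphi_y\to yu$ on $D$. So the right side tends to $e(u)/(2(N+1)!)$.

It remains to compare $\sum l_j$ with $\Gamma_K$. By (E1), (10) and the sub-mean inequality, $Q_0$ and $\|\cdot\|^2_{t\varphi_1}$ agree within a factor $e^{C\varepsilon t}$ for large $t$. Near $\partial D$ we use here that $u\ge-\varepsilon$. The forms $\|\cdot\|^2$ and $\|\cdot\|^2_{t\varphi_0}$ agree within the same factor. By the min–max principle and (E3),
$$\sum_{j\le m}l_j=\Gamma_K+O(\varepsilon t^{N+1}),\qquad l_j\le C\varepsilon t\quad(j>m).$$

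The sum $\sum_j(1-e^{-2l_j})$ is the trace of a Toeplitz operator for the weight $t\varphi_1$, whose symbol is at most $1_{K'}$. By Theorem B it is at most $Ct^N$ for large $t$, with $C$ independent of $\varepsilon$. Since $l\le(1+l)(1-e^{-2l})$, we get $\sum_{j>m}l_j=O(\varepsilon t^{N+1})$. This proves (a).

(b) Suppose $\|v_j'-Sv_j\|\le\frac12$ for all $j$, where $S$ has rank at most $d$. Expanding the wedge product shows that (4) for $(v'_j)$ exceeds (4) for $(v_j)$ by at most $d\log(2\max(1,\|S\|))$. By Lemma 4, $\Gamma(-tv)$ and $\Gamma_B$ therefore differ by at most $d(\eta t+C)$.

Gluing with $A(\chi-1)$ shows that $u_v\le u\le u_v+A(1-\rho)$ on $D$. Both Monge–Ampère measures are carried by $B$, so $e(u)\to e(u_v)$ as $\rho\to1$. Now let $\eta\to0$. ∎

### 4.5 Proof of Main Theorem 2

We show that, for $0<c\le2$,
$$t^{-N-1}\mathbb E\Psi(ct)\to\frac{M}{2\,N!}\Lambda(c). \tag{11}$$

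For the upper bound, take an even continuous $v\ge u_c$ on $B$, and use (5) with $\beta=t(c+v)$. Since $u_v\ge u_c$, we have $e(u_v)\le e(u_c)$. Apply Lemmas 3 and 5 (b), and let $v$ decrease to $u_c$.

For the lower bound, let $\beta\in\mathcal B$ be within 1 of attaining $\Phi$, and write $p=e^{2M\beta}$. Extend $\beta/t$ to $\mathbb C^N$ as $\log^+|p|/(2Mt)$. These functions are psh, and locally uniformly bounded by the Bernstein–Walsh inequality. Along a subsequence they converge to an even psh function $\beta_\infty\ge0$.

Choose an even continuous $v$ with $c+v>\beta_\infty$ on $B$ and $\int(c+v-\beta_\infty)d\sigma<\varepsilon$. By (H1), $\Gamma(ct-\beta)\ge\Gamma(-tv)$ for large $t$. Also $(c+u_v)_+\le c+v$ on $B$. By (H2) and Lemma 5 (b),
$$\liminf t^{-N-1}\Phi\ge\frac{M}{2\,N!}(\Lambda(c)-\varepsilon).$$
With Lemma 3, this proves (11).

Changing one unit changes $\Psi$ by $O(t)$. By the Efron–Stein inequality its variance is $O(t^{N+2})$. So (11) also holds in probability without the expectation. Since $\Psi$ is convex and $\Lambda$ is $C^1$, the derivatives converge for $0<c<2$.

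Let $\mathcal N(s)$ be the number of singular values of $J$ above $e^{-s}$. For every $\eta>0$,
$$\Psi'(s-\eta t)-o(1)\le\mathcal N(s)\le\Psi'(s+\eta t)+o(1).$$
Hence, whenever $s/t\to c\in(0,2)$,
$$\frac{\mathcal N(s)}{(M+N)r}\to\gamma(\alpha/c^N),\qquad \frac{\Psi'(s)}{(M+N)r}\to\gamma(\alpha/c^N) \tag{12}$$
in probability and in mean.

The square roots of the eigenvalues of the Fisher matrix differ from the singular values of $J$ by $O(n^{-9})$. So Main Theorem 2 follows from (12) with $s=t+o(1)$, on choosing $n$ so that $t=c\,r^{1/N}+o(1)$. ∎

### 4.6 Lower bound in Main Theorem 1

Replacing $f(\cdot,w)$ by $f_w$ changes the law of the samples by $O(n^{-9})$ in total variation. We may therefore make this replacement when computing mean square errors of estimators bounded by $t^C$.

By Hoeffding's inequality, the empirical Gram matrix of $P$ is within $n^{-1/4}$ of the identity with probability $1-O(n^{-5})$. Let $\check f$ be the least squares estimator in $P^M$, set to zero if it is undefined or has norm above $t^{N+1}$. Let $\mathcal D$ be the ball in $P^M$ with center $\check f$ and radius $t^{N+1}n^{-1/2}$. Then $f_w\in\mathcal D$ with probability $1-O(n^{-5})$, uniformly in $w$.

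We first turn any $\hat p$ into a point estimator. Let $\bar y$ be $y$ with each coordinate clipped to $[-t^{N+1},t^{N+1}]$. Let $\hat m(x)$ be its mean under $\hat p$. Its true mean $m(x)$ is $f_w(x)+O(n^{-9})$, and its true covariance is at most the identity.

For densities $p,\hat p$ and a function $h>-1$, the Kullback divergence is at least $\mathbb E_p\log(1+h)-\mathbb E_{\hat p}h$. Take $h=-\lambda\cdot(\bar y-m(x))$ with $|\lambda|\le n^{-1/4}$. The divergence at $x$ is then at least
$$\lambda\cdot(\hat m(x)-m(x))-\tfrac12(1+o(1))|\lambda|^2 .$$
Let $\tilde f$ be the point of $\mathcal D$ nearest to $\hat m$ in $L^2(q)$. When $f_w\in\mathcal D$, take $\lambda=(\tilde f-f_w)(x)$, and use $\langle\tilde f-f_w,\hat m-f_w\rangle\ge\|\tilde f-f_w\|^2$. We obtain
$$G(n)\ge\tfrac12(1-o(1))\,\mathbb E\|\tilde f-f_w\|^2-o(1/n). \tag{13}$$

We now work in the polynomial model. Put $\delta=e^{-(1-\eta)t}$ and $A=JJ^T(JJ^T+\delta^2)^{-1}$. For $g$ in an orthonormal basis of $P^M$, define
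$$X_g(w)=J^T(JJ^T+\delta^2)^{-1}g,\qquad m_g(w)=\mathbb E[\langle\tilde f-f_w,g\rangle\,|\,w].$$
Then $|X_g|\le1/\delta$, and $|m_g|\le t^Ce^{-t}$ on the support of the prior.

On a coordinate line, each component of $X_g$ is a rational function of degree at most $t^C$. So its total variation there is at most $t^C/\delta$. Integrating by parts and using (A2),
$$\sum_g|\mathbb E\,X_g\cdot\nabla m_g|\le t^Ce^{-t}/\delta=o(1).$$

Define $S\in P^M$ by $\langle S,g\rangle=\sum_{l\le n}(y_l-f_w(x_l))\cdot g(x_l)$. Given $w$, it has mean zero and covariance $n$ times the identity. Since $JX_g=Ag$, differentiating the likelihood gives
$$\sum_gX_g\cdot\nabla m_g=\mathbb E[\langle\tilde f-f_w,AS\rangle\,|\,w]-\operatorname{tr}A .$$
Therefore
$$n\,\mathbb E\|\tilde f-f_w\|^2\ge2\,\mathbb E\langle\tilde f-f_w,AS\rangle-\mathbb E\|AS\|^2/n\ge\mathbb E\operatorname{tr}A-o(1).$$
Here $\operatorname{tr}A=\Psi'((1-\eta)t)$. Use (12) and (13), and let $\eta\to0$. This proves the lower bound.

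### 4.7 Upper bound in Main Theorem 1

Formula (11) controls only the cumulative error. To treat a single sample size we need the following lemma.

**Lemma 6** *For every $\varepsilon>0$ there is $\eta\in(0,1)$ with the following property. For large $n$, there are a subspace $V_0\subset P$ of dimension at most $\varepsilon t^N$, an operator $R$ on $P$ with $\|R\|\le e^{-\eta t}$, and a function $h:B\to[-1,1]$, such that*
$$\mathrm{dist}\big(\phi_b-h(b)R\phi_b,\ V_0\big)\le e^{-2t}\qquad(b\in B).$$

*Proof.* Let $u$ be the envelope in $D$ of the constant $-1$ on $B$, and put $c_0=e(u)/(2\,N!)$. This number stays bounded as $\rho\to1$. Put $s_1=3t$ and $s_2=(3+3\delta)t$. Choose $\delta\in(0,1)$ so that $c_0(s_2^N-s_1^N)\le\varepsilon t^N/3$ for all $\rho$ near 1. Then fix $\rho$ so that $\|S_2\|\le Ce^{\delta t/5}$, and fix $\theta>0$ with $\theta s_2\le\delta t/5$.

On $K=\{u\le-\theta\}$, the constant $-\theta$ has envelope $\max(u,-\theta)$, whose energy is $\theta e(u)$. For a constant weight $e^s$, the quantity (4) is convex in $s$, and the size of an extremal system is a subgradient. So Lemma 5 (a), (E2), (E1) and (10) give two subspaces of $\mathcal A$.

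- The span $\mathcal A_1$ of an extremal system on $K$ for the weight $e^{\theta s_1}$. It has dimension $c_0s_1^N+o(t^N)$, and $\max_K|g|\ge t^{-C}e^{-\theta s_1}\|g\|$ on it.
- The orthogonal complement $\mathcal A_2$ of an extremal system on $B$ for the weight $e^{s_2}$. It has codimension $c_0s_2^N+o(t^N)$, and $|g|\le e^{s_2u+o(t)}\|g\|$ on it, locally uniformly in $D$.

Apply Theorem D to the extension of $u$ to $\Omega$. Multiply the approximating function by its images under $z\mapsto-z$ and conjugation, rescale it using (H1), and take a power. This gives an even holomorphic $g_0$, real on $\mathbb R^N$, with $\log|g_0|\le\delta tu$ on $D$. The function $(\delta t)^{-1}\log|g_0|$ can be made as close to $u$ in $L^1(D)$ as we wish.

Let $g=g_0g_1+g_2$ with $g_1\in\mathcal A_1$ and $g_2\in\mathcal A_2$. The maximum of $|g_1|$ on $K$ is attained at a point where $u=-\theta$. Let $O$ be a ball of small fixed radius around this point; we fix the radius before choosing $g_0$. Averaging $\log|g_0g_1|$ over $O$ gives the first of the bounds
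$$\sup_O|g_0g_1|\ge e^{-\theta(s_1+1.5\delta t)}\|g_1\|,\qquad \sup_O|g_2|\le e^{-\theta(s_1+2.5\delta t)}\|g_2\|.$$
The second follows from the continuity of $u$. Since $\sup_O|g|\le C\|g\|$ and $\|g_2\|\le\|g\|+\|g_1\|$, we get $\|g_1\|\le e^{\theta s_2}\|g\|$.

So the sum $\mathcal A_3=g_0\mathcal A_1+\mathcal A_2$ is direct, and has codimension at most $\varepsilon t^N/2$. Define $Tg=g_1$ on $\mathcal A_3$, and $T=0$ on $\mathcal A_3^\perp$. On $B$ we have $|g-g_0Tg|=|g_2|\le e^{-2.5t}\|g\|$ for $g\in\mathcal A_3$. Thus $\kappa_b-g_0(b)T^*\kappa_b$ is within $e^{-2.5t}$ of $\mathcal A_3^\perp$.

Now apply Lemma 4. Put $h=e^{\delta t}g_0|_B$, and let $R$ be the real part of $e^{-\delta t}S_1T^*S_2$. Let $V_0$ be spanned by the real and imaginary parts of $S_1\mathcal A_3^\perp$. The lemma holds with $\eta=\delta/2$. ∎

Put $e^{2s}=n(1-n^{-1/4})$. Suppose that the empirical Gram matrix is within $n^{-1/4}$ of the identity. In the polynomial model, adding Gaussian noise to the least squares estimator then produces exactly the observation $e^{-s}Y$ of Section 4.3. Let $\bar f=\mathbb E[f_w|Y]$, and predict by the Gaussian density with mean $\bar f(x)$. This gives
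$$G(n)\le\tfrac12e^{-2s}\mathcal M+o(1/n),\qquad \mathcal M=e^{2s}\,\mathbb E\|\bar f-f_w\|^2\le d. \tag{14}$$

Put $z=e^s(f_{w'}-f_w)$. The error $\bar f-f_w$ is orthogonal to functions of $Y$, so
$$\mathcal M=\mathbb E\langle\xi,e^s(\bar f-f_w)\rangle=\mathbb E\langle\xi,z\rangle,\qquad \mathbb E\|z\|^2=2\mathcal M .$$
We show that $z$ lies close to a subspace determined by $w$, apart from a few exceptional directions.

Let $e_1,\dots,e_M$ be the basis of $\mathbb R^M$. Among the vectors $e^sQ^{-1/2}e_l\phi_{b_i'}$, keep choosing one at distance more than $e^{\eta t/2}$ from the span of those already chosen. Suppose this stops after $j$ steps. By Cauchy–Binet, $j\eta t/2\le\Psi_2-\Psi$. So Lemma 3 gives
$$\mathbb Ej=O(t^{N-1}\log t). \tag{15}$$

Let $V'$ be the span of the chosen vectors $e_l\phi_{b_i'}$. Let $V_1$ be the span of the left singular vectors of $J$ with singular value above $e^{-s}$. On $V_1^\perp$ we have $Q\le2$. Hence all vectors $e^se_l\phi_{b_i'}$ and $e^se_l\phi_{b_i}$ lie within $2e^{\eta t/2}$ of $V_1+V'$.

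Put $V=V_0^M+RV_1$, and let $\Pi$ be the projection onto $V^\perp$. The space $V$ depends only on $w$. Apply Lemma 6 to each unit of $w$ and $w'$. We find
$$\mathrm{dist}(\Pi z,\ \Pi RV')\le t^Ce^{-\eta t/2}. \tag{16}$$

Since $\xi$ is independent of $w$,
$$\mathbb E\langle\xi,(1-\Pi)z\rangle=\mathbb E\langle(1-\Pi)\xi,e^s(\bar f-f_w)\rangle\le\sqrt{\mathcal M\,\mathbb E\dim V}.$$

For the remaining term, condition on $w$. The space $\Pi RV'$ lies in the cone of all vectors $\Pi R\sum_{l\le j}a^l\phi_{b^l}$. This cone is the image of $\mathbb R^{j(M+N)}$ under a polynomial map of degree at most $k+1$.

Recall that $m$ polynomials of degree at most $k$ in $l$ real variables have at most $(Ckm)^l$ sign patterns [22]. Apply this to the walls of a grid of mesh $1/d$ in $[-1,1]^d$. It shows that the unit vectors of the cone have a $d^{-1/2}$-net of size $t^{Cj}$.

Let $\Xi_j$ be the maximum of $|\langle\xi,\cdot\rangle|$ over this net, with $\Xi_0=0$. For each fixed $j$ we have $\mathbb Ee^{\Xi_j^2/4}\le2t^{Cj}$. Sum over $j$ with weights $t^{-(C+1)j}$ and use Jensen's inequality. For our random $j$, (15) then gives
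$$\mathbb E\,\Xi_j^2\le C(1+\mathbb Ej\cdot\log t)=o(t^N).$$
By (16) and the Cauchy–Schwarz inequality, $\mathbb E\langle\xi,\Pi z\rangle=o(t^N)$. Therefore
$$\mathcal M\le\mathbb E\dim V+o(t^N)\le\mathbb E\mathcal N(s)+M\varepsilon t^N+o(t^N).$$
Use (12) and (14), and let $\varepsilon\to0$. This completes the proof of Main Theorem 1. ∎

### 4.8 Proof of Main Theorem 3

We first bound the prior cost of making the $H-r$ redundant units negligible. On the box $|a|,|b|\le\varepsilon$, the prior $\psi$ dominates $\varepsilon^{M+N}/C$ times the uniform law. A sum of $\lfloor(H-r)/2\rfloor$ units from this box is within $n^{-3}$ of its Taylor polynomial of degree $k'=O(1+t/\log(1/\varepsilon))$. So the possible sums can be divided into $e^{Ctk'^N}$ classes of diameter $n^{-2}$ in the supremum norm.

Two independent such sums lie in the same class with probability at least $e^{-Ctk'^N}$. By the symmetry $a\mapsto-a$, their sum has the same law as their difference. If one unit is left over, we require $|a|\le n^{-2}$ for it. On the first $r$ units we use $\psi\ge\nu/C$.

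Thus the prior dominates $e^{-L}\nu^{\otimes r}\otimes\omega$, where $\omega$ is a probability law on redundant parts of supremum norm $O(n^{-2})$, and
$$L\le CH\log(1/\varepsilon)+Ctk'^N .$$
Letting $\varepsilon\to0$ slowly gives $L=o(t^{N+1})$.

Such a redundant part changes the log likelihood by at most $Cn^{-2}\sum_l(|y_l|+r)$, whose expectation is $o(1)$. The chain rule for the Kullback divergence gives
$$\sum_{j<n}\big(G_H(j)-G(j)\big)\le L+o(1)=o(t^{N+1}). \tag{17}$$
Every term of this sum is nonnegative.

Fix $\delta>0$. By Main Theorem 1 and the continuity of $\gamma$,
$$jG(j)=\tfrac12(M+N)r\,\big(\gamma(\alpha/c^N)+o(1)\big)$$
uniformly for $j=n^c$ with $\delta\le c\le1$. Apply Markov's inequality to (17) with the weights $1/j$, and let $\delta\to0$ slowly. This proves (a).

For (b), sum the last formula over $n^\delta\le j<n$ and use (17). The remaining sum $\sum_{j<n^\delta}G(j)$ is the information in the first $\lceil n^\delta\rceil$ samples about $w$. Rounding $w$ to mesh $n^{-\delta}$ bounds it by $C\delta rt+O(r)$. Let $\delta\to0$. ∎

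## 5 Conclusion

Under (A1)–(A3), we obtained the leading term of the least average generalization error of three layered tanh networks, for all numbers of input and output units. It is the classical value multiplied by $\gamma(\alpha)$. This factor is the limiting proportion of the eigenvalues of the Fisher matrix above $1/n$, and it is computed from the obstacle problem (2). Beyond the critical width $\alpha_c(\frac12\log n)^N$, near-degeneracy lowers the error even though the true network is almost surely a regular point. A redundant network with a suitably positive prior may be wider than the truth by any factor $o(\log n)$, and it remains optimal to leading order at most sample sizes.

Our results concern the joint limit and the average over true networks. They do not give the maximum pole for a fixed network. It remains open whether the exceptional sample sizes in Main Theorem 3 can be removed, and whether similar formulas hold for networks with biases and for normal mixtures.
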